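# OPTIMIZING SERVICE RATES FROM NONPARAMETRIC STREAMING DATA: MINIMAX DATA AND SIMULATION EFFORT FOR STRONGLY CONVEX, TIME-SCALE-INVARIANT MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the choice of service and arrival rates when the input distributions of a simulator belong to no known family and are observed through independent i.i.d. data streams. The objective is smooth and strongly convex, and the log-inputs have finite variance. The simulator is a black box that may be arbitrarily discontinuous, but its output must not depend on the unit of time. We show that this invariance replaces both a parametric input model and an unbiased gradient oracle. After $N$ observations, our stochastic approximation scheme has expected sub-optimality $O(1/N)$ and has simulated $O(N)$ inputs. Both orders are minimax optimal. This holds for bounded, fixed-horizon simulators whose log-input densities have bounded variation. Under Fisher-information and moment conditions it also holds for regenerative simulators, including finite-buffer queues. For bounded, fixed-horizon simulators with a smooth mean, we further treat densities with $L^1$-Hölder exponent $\alpha$. With $M$ runs, the minimax sub-optimality has order $N^{-1/(2-\alpha)}+M^{-1}$ for $1/2<\alpha\le1$ and $N^{-1/(2-\alpha)}+M^{-1/(2-2\alpha)}$ for $1/3\le\alpha<1/2$. Without invariance, no method improves on $N^{-1/2}$ in the worst case.

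## 1 INTRODUCTION

The input distributions of a simulation model are usually estimated from data. When the data keep arriving, two questions arise. How fast can the recommended decision approach the real-world optimum, and how much simulation does it take to keep that pace?

Song and Shanbhag (2019) posed these questions for continuous decisions. They assume a known parametric input family and an unbiased gradient oracle. Their bound on the sub-optimality is $O(N^{-1/2})$ after $N$ observations and about $\sqrt N$ stochastic approximation (SA) steps. Their test problem, choosing the service rate of a finite-buffer queue, is solved with biased finite differences, and they leave the removal of the oracle to future work. He et al. (2024) reach the best rate that the parametric estimator permits, with unbiased or simultaneous-perturbation gradients. Liu et al. (2024) give a Bayesian scheme. All three papers take the input family as known.

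The two assumptions are hard to drop together. The number of rejected customers is a step function of the service rate, so pathwise derivatives fail. The standard remedies all use the input densities: likelihood ratios (Glynn 1990), smoothed perturbation analysis (Fu and Hu 1993), weak derivatives (Pflug 1996) and generalized likelihood ratios (Peng et al. 2018). Finite differences need no densities, but they are slow. Even with a Lipschitz Hessian, $M$ runs give error $M^{-2/3}$, or $M^{-4/5}$ for suitably coupled jump outputs (see Cao et al. 2026). There is also a statistical obstacle. The derivative of $\mathbb P(\xi/x>1)$ is, up to sign, a value of the density of $\xi$, which cannot be estimated nonparametrically at rate $N^{-1/2}$.

We remove both assumptions for simulators whose output does not depend on the unit of time. Under the convexity and regularity conditions stated below, we prove three results.

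- An SA scheme attains sub-optimality $O(1/N)$ with $O(N)$ simulated inputs, for terminating and regenerative simulation (Theorem 1). It needs no continuity of the simulator and no description of its jumps.
- For terminating simulation, we determine the minimax trade-off between data and simulation over a range of input regularities (Theorem 2). For rough inputs in this range, the effort needed for the best rate is sublinear in $N$.
- The rate $1/N$ is lost without invariance. Even with invariance, methods that see only the outputs of independent runs under the true input laws need order $N^2$ runs to reach it (Proposition 2).

The idea is that speeding up one input stream is equivalent to slowing down all the others. A difference operator can therefore be moved away from whichever input carries the estimation error. A second difference can also be split between two independent groups of inputs, which makes it cheap to simulate.

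Several ingredients are known. Rescaling time is a familiar device in perturbation analysis. Sherman (1993), Frees (1994), and Giné and Mason (2007) show that averaging over tuples of observations can restore root-$N$ rates. They work with specified functions of the data and have no simulation budget. We also use the overlap counting of Hoeffding (1948), the dyadic identity behind Marchaud's inequality (DeVore and Lorentz 1993), signed sampling as in weak derivatives, multilevel allocation (Giles 2008) and geometrically growing batches (Friedlander and Schmidt 2012).

Section 2 formulates the problem. Section 3 states and analyzes the scheme, Section 4 proves the minimax results, and Section 5 concludes.

## 2 PROBLEM STATEMENT

There are $m\ge2$ independent input streams. Stream $i$ consists of i.i.d. positive variables $\xi_{i1},\xi_{i2},\dots$, and $Y_{ij}=\log\xi_{ij}$ has an unknown density $g_i$. By period $k$ we have $N_k\ge1$ observations of each stream, where $\{N_k\}$ is any deterministic nondecreasing sequence. A stream with a known law can be supplied with artificial observations.

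The decision is a vector of rates $x$ in a compact convex set $X\subset(0,\infty)^m$. Uncontrolled streams have $x_i=1$ throughout $X$. Under decision $x$, the system is driven by the durations $\xi_{ij}/x_i$.

The simulator reads each stream in order and may use its own random numbers $\omega$. It returns a measurable output $F\in\mathbb R^d$. Let $\tau$ be the largest number of inputs that it reads from any one stream. We require *time-scale invariance*:

$$F\text{ and }\tau\text{ do not change when all inputs are multiplied by the same positive constant.}\tag{1}$$

We may choose the inputs of a run, observe its output, and abort it if it asks for too many inputs. *Effort* is the total number of inputs supplied.

Let $\psi(s)$ be the mean output at the log-rates $s=\log x$. The problem is

$$\min_{x\in X}\ f(x)\triangleq H\big(x,\psi(\log x),\theta^*\big),\qquad \theta^*=\mathbb E[\vartheta(\xi_{11},\dots,\xi_{m1})],$$

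where $H$ and $\vartheta$ are known functions. We denote the solution by $x^*$.

Rescaling all clocks preserves the order of events. Hence (1) holds for counts and proportions in any discrete-event model without a built-in time constant. It excludes deterministic timers and outputs such as the indicator that a wait exceeds five minutes. Two instances follow.

(I) *Finite-buffer queues.* Consider a $GI/GI/1/c$ queue whose streams are the interarrival times and the service requirements. One run is a regenerative cycle, and $F$ counts its rejections and its arrivals. If $\theta^*$ is the mean interarrival time, the cost studied by Song and Shanbhag (2019) is $\beta\psi_1/(\theta^*\psi_2)+x_2^2$.

(II) *Networks over a fixed horizon.* Consider a network with blocking, priorities, state-dependent routing or random patience times. It is run for a fixed number of events, and $F$ is the fraction of customers lost.

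## 3 ALGORITHM STATEMENT AND ANALYSIS

### 3.1 Algorithm Statement

**Outer iteration.** Let $\mu$ and $L$ be the convexity and smoothness constants of $f$, and put $\rho=1+\mu/(2L)$. Cut the data into consecutive batches of $\lceil\rho^r\rceil$ observations per stream, $r=0,1,\dots$. Start from any $x^{(0)}\in X$. When batch $r$ is complete, use that batch alone to compute an estimate $\Gamma_r$ of $\nabla f(x^{(r)})$, and set

$$x^{(r+1)}=\Pi_X\big[x^{(r)}-\Gamma_r/L\big],\tag{2}$$

where $\Pi_X$ is the Euclidean projection. The decision $x_k$ in period $k$ is the latest iterate.

**Derivative estimator.** Let $\Phi(y,\omega)\in[-1,1]$ be a function of an $m\times T$ array $y$ of log-inputs that is unchanged when a constant is added to all entries. Put

$$\varphi=\mathbb E_\omega\Phi,\qquad \chi=\mathbb E_\omega|\Phi|,\qquad \psi_\Phi(s)=\mathbb E\,\varphi(Y-s),$$

where $s_l$ is subtracted from row $l$. We wish to estimate $\partial_i\psi_\Phi(s)$. Replacing $\Phi$ by $\Phi(\cdot-s,\omega)$, we may take $s=0$.

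Call row $i$ the first block $y'$, and the other rows the second block $y''$. For any function $A$, let $S_tA$ be $A$ with $t$ added to each argument. For integrable functions of the two blocks, define

$$\langle A,B\rangle=\int\varphi(y)A(y')B(y'')\,dy.$$

Invariance gives

$$\langle S_tA,B\rangle=\langle A,S_{-t}B\rangle.\tag{3}$$

With $G_1=g_i^{\otimes T}$ and $G_2=\bigotimes_{l\ne i}g_l^{\otimes T}$, we have $\psi_\Phi(te_i)=\langle S_tG_1,G_2\rangle$, where $e_i$ is the $i$th unit vector.

Given a batch of size $n$ and a parameter $\lambda\in[1,n^{1/4}]$, set $b=\lambda/\sqrt n$. Let $v_z$ be the uniform density on the bin $[jb,(j+1)b)$ that contains $z$, and form the histograms

$$p_l=\frac1n\sum_{j=1}^n v_{Y_{lj}}.$$

Define $P_1,P_2$ from the $p_l$ in the same way as $G_1,G_2$. Put $\hat\psi(t)=\langle S_tP_1,P_2\rangle$ and $D_u=(\hat\psi(u)-\hat\psi(0))/u$.

Our target is $D_b$. Simulating it directly would give a variance of order $b^{-2}$. However, (3) shows that

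$$D_{2u}-D_u=\frac{\hat\psi(2u)-2\hat\psi(u)+\hat\psi(0)}{2u}=\frac{\langle S_uP_1-P_1,\ S_{-u}P_2-P_2\rangle}{2u}.\tag{4}$$

Let $u_j=2^jb$, and let $a=u_J$ be the largest of these numbers that does not exceed $n^{-1/8}$. Summing (4) gives

$$D_b=\frac{\langle S_aP_1-P_1,P_2\rangle}{a}-\sum_{j=0}^{J-1}\frac{\langle S_{u_j}P_1-P_1,\ S_{-u_j}P_2-P_2\rangle}{2u_j}.\tag{5}$$

Expand each difference of products by changing one factor at a time. This gives $D_b=\sum_c\int\varphi\,\nu_c$, where each $\nu_c$ is a scalar multiple of a product of one-dimensional step functions. Let $W=\sum_c\|\nu_c\|_1$. One replication consists of three steps.

1. Choose $c$ with probability $\|\nu_c\|_1/W$.
2. Draw an array $y$ from the product density $|\nu_c|/\|\nu_c\|_1$.
3. Run the simulator once and return $Z=W\operatorname{sign}(\nu_c(y))\,\Phi(y,\omega)$.

By construction,

$$\mathbb E[Z\mid\text{data}]=D_b,\qquad \mathbb E[Z^2\mid\text{data}]\le W\sum_c\int\chi|\nu_c|\le W^2.\tag{6}$$

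**Assembling $\Gamma_r$.** We treat each component of $F$ separately.

- *Fixed horizon* ($\tau\le T$ and $\|F\|_\infty\le1$). Take $\Phi=F$, $\lambda=1$ and $n$ replications. Estimate $\psi$ from $\lfloor n/T\rfloor$ runs on disjoint pieces of the batch, or by $0$ if $n<T$.
- *Random horizon.* Let $\sigma=\max\{1,\tau,\|F\|_\infty\}$. For $T=1,2,4,\dots$ up to $n^{1/76}$, take $\Phi_T=T^{-1}F\,\mathbf 1\{T/2<\sigma\le T\}$, which is determined by $\omega$ and an $m\times T$ array. Use $\lambda=T^5$ and $\lceil n/T^2\rceil$ replications. Estimate the mean of $\Phi_T$ from the same number of runs on disjoint pieces of the batch. Multiply the estimates by $T$ and add over $T$.

Finally, estimate $\theta^*$ by the batch mean and substitute all estimates into

$$\partial_if=\partial_{x_i}H+x_i^{-1}(\nabla_\psi H)^\top\partial_i\psi.\tag{7}$$

### 3.2 Analysis

**Assumption 1** $H$ has a bounded Lipschitz gradient for $x\in X$. For known $0<\mu\le L$ and all $x,x'\in X$,
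$$\tfrac\mu2\|x'-x\|^2\le f(x')-f(x)-\nabla f(x)^\top(x'-x)\le\tfrac L2\|x'-x\|^2.$$
Moreover, $\mathbb E\|\vartheta\|^2\le K$ and $\mathbb E Y_{l1}^2\le K$ for every $l$.

**Assumption 2** One of the following holds.

- **(A)** For all inputs, $\tau\le T$ and $\|F\|_\infty\le1$. Each density satisfies $\|S_tg_l-g_l\|_1\le V|t|$ for all $t$.
- **(B)** $\mathbb E\sigma^{80}\le K$ for all $x$ in an open set containing $X$. Each $\sqrt{g_l}$ is absolutely continuous with $2\|(\sqrt{g_l})'\|_2\le V$.

The density condition in (A) is bounded variation, and it permits jumps. The one in (B) bounds the Fisher information for scale by $V^2$. It implies the density condition in (A) by the Cauchy–Schwarz inequality.

Below, $C$ denotes a constant that depends only on $X$, $H$, the dimensions and the constants in the assumptions. We write $\operatorname{rms}(U)=(\mathbb EU^2)^{1/2}$ and $\bar g_l=\mathbb Ep_l$.

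**Lemma 1** Under Assumption 1, if $\mathbb E\|\Gamma_r-\nabla f(x^{(r)})\|^2\le C\rho^{-r}$ for all $r$, then $\mathbb E[f(x^{(r+1)})-f(x^*)]\le C\rho^{-r}$.

*Proof.* Write $x=x^{(r)}$, $x^+=x^{(r+1)}$ and $w=\Gamma_r-\nabla f(x)$. The projection inequality gives
$$\Gamma_r^\top(x^+-x^*)\le\tfrac L2\big(\|x-x^*\|^2-\|x^+-x^*\|^2-\|x^+-x\|^2\big).$$
Assumption 1 gives
$$f(x^+)-f(x^*)\le\nabla f(x)^\top(x^+-x^*)+\tfrac L2\|x^+-x\|^2-\tfrac\mu2\|x-x^*\|^2.$$
Combining these with Young's inequality, we obtain
$$f(x^+)-f(x^*)+\big(\tfrac L2-\tfrac\mu4\big)\|x^+-x^*\|^2\le\tfrac{L-\mu}2\|x-x^*\|^2+\|w\|^2/\mu.$$
Thus $d_r=\mathbb E\|x^{(r)}-x^*\|^2$ satisfies $d_{r+1}\le(1-\frac\mu{2L})d_r+C\rho^{-r}$. Since $\rho(1-\frac\mu{2L})<1$, we have $d_r\le C\rho^{-r}$. The last display now gives the claim. ∎

**Lemma 2** Let $b\le1$ and $\mathbb EY_{l1}^2\le K$. Then $\mathbb E\|p_l-\bar g_l\|_1^2\le C/(nb)$. The density condition in (A) gives $\|\bar g_l-g_l\|_1\le Vb$. The one in (B) gives $\|\sqrt{\bar g_l}-\sqrt{g_l}\|_2\le Vb/2$.

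*Proof.* By the Cauchy–Schwarz inequality with weight $1+y^2$,
$$\mathbb E\|p_l-\bar g_l\|_1^2\le\pi\int(1+y^2)\operatorname{Var}p_l(y)\,dy\le\frac\pi n\,\mathbb E\int(1+y^2)v_{Y_{l1}}(y)^2dy\le\frac C{nb}.\tag{8}$$
The function $\bar g_l$ is the average of $g_l$ over each bin. Hence $\|\bar g_l-g_l\|_1\le b^{-1}\int_{-b}^b\|S_tg_l-g_l\|_1dt\le Vb$. In case (B), $g_l$ attains its average on each bin. On that bin, therefore, $|\sqrt{g_l}-\sqrt{\bar g_l}|^2\le b\int_{\text{bin}}((\sqrt{g_l})')^2$. Integrating and summing over bins gives the last claim. ∎

**Lemma 3** Let $h$ be a bounded function of an $m\times T$ array. Let $\hat h$ be its average over all arrays obtained by filling each row, with replacement, from the $n$ observations of the corresponding stream. If $\zeta=\max_{l,j}\mathbb E\big(\mathbb E[h(Y)\mid Y_{lj}]\big)^2$, then
$$\mathbb E\big(\hat h-\mathbb Eh(Y)\big)^2\le\frac{mT^2\zeta}{n}+\frac{8m^2T^4\|h\|_\infty^2}{n^2}.$$

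*Proof.* The left side is the expected product of the centered values of $h$ at two independent, uniformly random index arrays. Call two equal indices in the same stream a *coincidence*. There are at most $2mT^2$ possible coincidences. Each has probability $1/n$, and they are pairwise independent.

Suppose there is no coincidence, or exactly one that lies within a single array. Then the two arrays are independent and at least one has the law of $Y$, so the product has mean zero.

Exactly one coincidence, linking the two arrays, occurs with probability at most $mT^2/n$. Conditioning on the shared observation bounds the mean of the product by $\zeta$.

Two or more coincidences occur with probability at most $2m^2T^4/n^2$, and the product is then at most $4\|h\|_\infty^2$. ∎

The next result is the core of the analysis. The quantity $\varepsilon$ records how rarely $\Phi$ is nonzero, and it matters only for random horizons.

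**Proposition 1** Let $\Phi$ be as in Section 3.1, and let $\mathbb EY_{l1}^2\le K$ for all $l$. Under the density condition in (A), put $\varepsilon=1$. Under the one in (B), put $\bar\chi=\mathbb E\chi(Y)$ and $\varepsilon=\min\{1,\bar\chi+Tn^{-1/4}\}$. Then $\psi_\Phi$ has a Lipschitz gradient, and the average $\bar Z$ of $M$ replications satisfies
$$\mathbb E\big(\bar Z-\partial_i\psi_\Phi(0)\big)^2\le CT^4\left[\frac{\lambda^2\varepsilon+\lambda^{-2}}n+\frac{\lambda^{-2}+\sqrt\varepsilon}M\right].\tag{9}$$
In case (B) we also have $|\partial_i\psi_\Phi(0)|\le C\sqrt{T\bar\chi}$. Here $C$ depends only on $m$, $K$ and $V$.

*Proof.* **Step 1: perturbation bounds.** Call a probability density $w$ *$r$-close* to $g_l$ if $\|w-g_l\|_1\le2Vr$ in case (A), or if $\|\sqrt w-\sqrt{g_l}\|_2\le Vr$ in case (B). Call a product density $r$-close if all its factors are. For $|t|\le r$, the density $S_tg_l$ is $r$-close. By Lemma 2, so is $S_t\bar g_l$ if also $b\le r$.

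Let $A_0,A_1$ be $r$-close products on the first block and $B_0,B_1$ be $r'$-close products on the second, with $r,r'\le n^{-1/8}$. We claim that
$$|\langle A_1-A_0,B_1-B_0\rangle|\le CT^2rr'\sqrt\varepsilon.\tag{10}$$
In case (A), this follows by changing one factor at a time.

In case (B), recall that squared Hellinger distance is subadditive over products. Every $n^{-1/8}$-close product $Q$ on the whole array therefore satisfies
$$\int\chi Q\le\min\Big\{1,\ 2\bar\chi+2\big\|\sqrt Q-\sqrt{G_1G_2}\big\|_2^2\Big\}\le C\varepsilon.\tag{11}$$
Write $A_1-A_0=(\sqrt{A_1}-\sqrt{A_0})(\sqrt{A_1}+\sqrt{A_0})$, and likewise for $B_1-B_0$. Since $|\varphi|\le\chi\le1$, the Cauchy–Schwarz inequality bounds the left side of (10) by
$$2\big\|\sqrt{A_1}-\sqrt{A_0}\big\|_2\,\big\|\sqrt{B_1}-\sqrt{B_0}\big\|_2\Big(\int\chi(A_0+A_1)(B_0+B_1)\Big)^{1/2}.$$
Subadditivity and (11) now give (10). The same factorization shows that any two probability densities on the whole array satisfy
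$$\Big(\int\chi|Q_1-Q_0|\Big)^2\le2\big\|\sqrt{Q_1}-\sqrt{Q_0}\big\|_2^2\int\chi(Q_0+Q_1).\tag{12}$$

**Step 2: smoothness.** In both cases the densities have bounded variation, so $\psi_\Phi$ is Lipschitz. The quotient $(\psi_\Phi(s+ue_i)-\psi_\Phi(s))/u$ has the form $\langle A,B\rangle$, where $\|A\|_1\le TV$ and $B$ is a shifted version of $G_2$. For $l\ne i$, changing $s_l$ by $t$ changes $B$ by at most $TV|t|$ in $L^1$. By (3), changing $s_i$ by $t$ is the same as changing every other $s_l$ by $-t$.

The quotients are thus Lipschitz in $s$, uniformly in $u$. As $u\to0$ they converge almost everywhere, and hence everywhere, to a Lipschitz limit. So $\nabla\psi_\Phi$ exists and is Lipschitz. In case (B), applying (12) to $G_1G_2$ and $(S_uG_1)G_2$ and letting $u\to0$ gives $|\partial_i\psi_\Phi(0)|\le C\sqrt{T\bar\chi}$.

**Step 3: bias.** For $0\le t\le b$, (3) and (10) give
$$|\partial_i\psi_\Phi(te_i)-\partial_i\psi_\Phi(0)|=\lim_{u\downarrow0}u^{-1}|\langle S_uG_1-G_1,\ S_{-t}G_2-G_2\rangle|\le CT^2b\sqrt\varepsilon.$$
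Hence $D=b^{-1}\langle S_bG_1-G_1,G_2\rangle$ is within this distance of $\partial_i\psi_\Phi(0)$.

Form $\bar G_1,\bar G_2$ from the $\bar g_l$, and let $\bar D=b^{-1}\langle S_b\bar G_1-\bar G_1,\bar G_2\rangle$. By (3),
$$b(\bar D-D)=\langle S_b\bar G_1-\bar G_1,\ \bar G_2-G_2\rangle+\langle\bar G_1-G_1,\ S_{-b}G_2-G_2\rangle.$$
Both terms are covered by (10) with $r=r'=b$. Consequently,
$$(\bar D-\partial_i\psi_\Phi(0))^2\le CT^4\lambda^2\varepsilon/n.\tag{13}$$

**Step 4: input error.** For an array $z$, let $h(z)$ be the quotient $D_b$ computed with the factor $v_{z_{lj}}$ in position $(l,j)$. By multilinearity, $D_b=\hat h$ and $\bar D=\mathbb Eh(Y)$. Also $\|h\|_\infty\le2/b$.

Condition on one entry of $Y$ being equal to $z$. If that entry lies in the second block, the conditional mean of $h$ is
$$b^{-1}\langle S_b\bar G_1-\bar G_1,\ B_z\rangle,$$
where $B_z$ is $\bar G_2$ with one factor replaced by $v_z$. If it lies in the first block, (3) lets us write the conditional mean as
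$$b^{-1}\langle A_z,\ S_{-b}\bar G_2-\bar G_2\rangle,$$
with $A_z$ defined in the same way. In both expressions the difference acts only on factors that do not involve $z$.

In case (A), both expressions are at most $CT$ in absolute value. In case (B), apply (12) and average over $z$. This turns $v_z$ back into $\bar g_l$, so (11) bounds the second moments by $CT\varepsilon$. In either case $\zeta\le CT^2\varepsilon$, and Lemma 3 gives
$$\mathbb E(D_b-\bar D)^2\le CT^4(\varepsilon+\lambda^{-2})/n.\tag{14}$$

**Step 5: simulation error.** Let $E_l=\|p_l-g_l\|_1$. By Lemma 2, $\operatorname{rms}(E_l)\le Cn^{-1/4}$, and for $|u|\ge b$,
$$\operatorname{rms}(\|S_up_l-p_l\|_1)\le C\big(|u|+(nb)^{-1/2}\big).$$
Write $W=W_0+W_1$, where $W_0$ comes from the first term of (5) and $W_1$ from the sum. Since $a>n^{-1/8}/2$, we have $\operatorname{rms}(W_0)\le CT$. The two blocks are built from independent data, so
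$$\operatorname{rms}(W_1)\le CT^2\sum_{j<J}\frac{u_j^2+(nb)^{-1}}{u_j}\le CT^2(a+\lambda^{-2}).\tag{15}$$

Let $R=\sum\int\chi|\nu_c|$, summed over the $T$ terms that make up $W_0$. We claim that $\operatorname{rms}(R)\le CT\sqrt\varepsilon$. In case (A) this follows from $R\le W_0$.

In case (B), each of these terms is $(Q_1-Q_0)/a$ for product densities that differ in one factor, $S_ap_i$ against $p_i$. Replacing that pair by $S_ag_i$ and $g_i$ changes $\int\chi|Q_1-Q_0|$ by at most $2E_i$. The new densities satisfy $\|\sqrt{Q_1}-\sqrt{Q_0}\|_2\le Va$. Each is within $L^1$ distance $T\sum_lE_l$ of an $a$-close product. By (11) and (12),
$$R\le CT\Big(E_i/a+\min\big\{1,\ \varepsilon+T\textstyle\sum_lE_l\big\}^{1/2}\Big).$$
This proves the claim, because $n^{-1/8}\le\sqrt\varepsilon$.

Now (6), (15) and $a\le\sqrt\varepsilon$ yield
$$\mathbb EZ^2\le\operatorname{rms}(W)\operatorname{rms}(W_1+R)\le CT^4(\lambda^{-2}+\sqrt\varepsilon).$$
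Since $\mathbb E(\bar Z-D_b)^2\le\mathbb EZ^2/M$, combining this with (13) and (14) proves (9). ∎

**Theorem 1** Suppose that (1) and Assumptions 1 and 2 hold. Then, for every $k$,
$$\mathbb E[f(x_k)-f(x^*)]\le C/N_k,$$
and the total effort through period $k$ is at most $CN_k$.

*Proof.* We first show that, at any fixed $x\in X$, a batch of size $n$ yields estimates of $\psi$, $\nabla\psi$ and $\theta^*$ with mean squared error $C/n$ and effort $Cn$. This is immediate for $\theta^*$. In case (A) it is immediate for $\psi$, and it follows for $\nabla\psi$ from (9) with $\lambda=\varepsilon=1$.

Consider case (B). Here $\psi=\sum_TT\psi_{\Phi_T}$, summed over dyadic $T$. At level $T$ we have $\bar\chi\le\mathbb P(\sigma>T/2)\le CT^{-80}$, so Proposition 1 gives
$$|T\psi_{\Phi_T}|+|T\partial_i\psi_{\Phi_T}|\le CT^{-77/2}.$$
These bounds are uniform on the open set in (B). The series may therefore be differentiated term by term, and the levels $T>n^{1/76}$ contribute at most $Cn^{-1/2}$ to $\psi$ and to $\nabla\psi$.

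For $T\le n^{1/76}$ we have $\lambda=T^5\le n^{1/4}$ and $\varepsilon\le CT^{-18}$. By (9), the level-$T$ derivative estimate, multiplied by $T$, has mean squared error at most
$$\frac{CT^6}n\Big[T^{-8}+T^{-10}+T^2\big(T^{-10}+T^{-9}\big)\Big]\le\frac C{nT}.$$
The corresponding estimate of $T\psi_{\Phi_T}$ is unbiased, with variance at most $T^4\bar\chi/n$. The root mean squared errors sum over dyadic $T$ to at most $C/\sqrt n$. The effort is at most $C\sum_TT\lceil n/T^2\rceil\le Cn$.

In both cases $\nabla\psi$ is bounded and $\nabla H$ is bounded and Lipschitz. Substitution into (7) therefore gives a gradient estimate with mean squared error $C/n$. Batch $r$ is independent of $x^{(r)}$, so Lemma 1 applies.

If $x_k=x^{(r+1)}$, then $\sum_{j\le r}\lceil\rho^j\rceil\le N_k<\sum_{j\le r+1}\lceil\rho^j\rceil\le C\rho^r$. The first inequality gives the effort bound, and the others give the error bound. ∎

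**Remark 1** We check the moment condition in (B) for instance (I), at any traffic intensity. Suppose the service requirements have all moments and take arbitrarily small values with positive probability. Choose $u>0$ with $\mathbb P(\xi_{11}>u)>0$.

At a service start, consider the following event: this service and the next $c$ each last at most $u/(c+1)$, and the interarrival time that begins at the next arrival exceeds $u$. Its conditional probability given the past is bounded below, uniformly over any compact set of rates. On this event at most one customer arrives in the next $u$ time units, so the system empties.

The number of services in a cycle thus has a geometric tail, and the busy period has all moments. A cycle with more than $j$ arrivals has either a busy period of at least $\theta^*j/2$, or its first $j$ interarrival times sum to at most $\theta^*j/2$. The latter event has exponentially small probability. Hence $\sigma$ has all moments.

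Exponential, gamma, Weibull and lognormal inputs satisfy all the distributional conditions. Given a known positive lower bound on $\theta^*$, the function $H$ can be modified outside a compact range to meet Assumption 1. The curvature bounds on $f$ remain an assumption, as in Song and Shanbhag (2019).

## 4 BEST POSSIBLE PERFORMANCE

For $0<\alpha\le1$, let $\mathscr P_\alpha$ be the class of problems that satisfy (1), Assumption 1 and Assumption 2(A), with the density condition replaced by
$$\|S_tg_l-g_l\|_1\le V|t|^\alpha\quad\text{for all }t.$$
For $\alpha<1$, smoothness of $\psi$ is no longer automatic, so we also require that $\nabla\psi$ exist and be $K$-Lipschitz.

Let $\mathscr R_\alpha(N,M)$ be the minimax expected sub-optimality over $\mathscr P_\alpha$. The infimum is over all procedures that use $N$ observations per stream and $M$ runs with adaptively chosen inputs. The upper bounds below hold for all values of the constants. The lower bounds hold already for
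$$\begin{gathered}m=2,\quad T=d=1,\quad X=\{1\}\times[\tfrac12,2],\quad H=(x_2-1)^2+\psi,\\ \mu=1,\quad L=3,\quad V=2,\quad K=40.\end{gathered}\tag{16}$$

**Theorem 2** Up to factors that do not depend on $N,M\ge1$,
$$\mathscr R_\alpha(N,M)\asymp\begin{cases}N^{-1/(2-\alpha)}+M^{-1},&1/2<\alpha\le1,\\[2pt] N^{-1/(2-\alpha)}+M^{-1/(2-2\alpha)},&1/3\le\alpha<1/2.\end{cases}$$
For $\alpha=1/2$ the first line holds, except that the upper bound has $M^{-1}\log^2(2M)$ in place of $M^{-1}$.

The number of runs that is necessary and sufficient for the best rate is therefore of order $N^{1/(2-\alpha)}$ in the first range and $N^{(2-2\alpha)/(2-\alpha)}$ in the second. It is linear in $N$ at $\alpha=1$, and its exponent falls to $2/3$ at $\alpha=1/2$.

*Proof.* **Upper bound.** For $\alpha=1$, run the scheme of Theorem 1 until the data or the runs are exhausted. The initial sub-optimality is bounded, which covers small $N$ or $M$.

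Let $1/3\le\alpha<1$ and $0<\delta\le1$. Put $w=1$ if $\alpha>1/2$, $w=\log(2/\delta)$ if $\alpha=1/2$, and $w=\delta^{2\alpha-1}$ if $\alpha<1/2$. We shall estimate $\partial_i\psi$ with mean squared error $C\delta^2$, using
$$n=\lceil\delta^{2\alpha-4}\rceil\ \text{observations and}\ \lceil w^2/\delta^2\rceil\ \text{runs}.$$
This suffices. Sample means estimate $\psi$ and $\theta^*$ to the same accuracy from $C\delta^{-2}$ observations and runs. We then apply Lemma 1 with $\delta^2=\rho^{-r}$ at step $r$. The costs grow geometrically, so their totals have the order of the last step. Stopping when either resource is exhausted gives the stated bounds.

Fix a real even Schwartz function $\kappa$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Write $\kappa_b(y)=\kappa(y/b)/b$. We keep the notation of Section 3, but now take
$$v_z=\kappa_b(\cdot-z),\qquad b=\min\{\delta/8,\ \delta^{1/\alpha-1/2}\}.$$
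The $p_l$ are signed, with $\|p_l\|_1\le\|\kappa\|_1$. Bound (8) still holds, and $\bar g_l=\kappa_b*g_l$ satisfies $\|\bar g_l-g_l\|_1\le Cb^\alpha$. Define
$$\Lambda(A,B)=-\int\kappa_\delta'(t)\langle S_tA,B\rangle\,dt=-\int\kappa_\delta'(t)\langle A,S_{-t}B\rangle\,dt.$$
We have $\int\kappa_\delta'=0$ and $-\int t\kappa_\delta'(t)\,dt=1$. A Taylor expansion therefore gives $|\Lambda(G_1,G_2)-\partial_i\psi|\le C\delta$.

Suppose $A$ is a product of factors $g_l$ or $\bar g_l$. Then $\|S_tA-A\|_1\le C|t|^\alpha$, and so
$$|\Lambda(A,B)|\le C\delta^{\alpha-1}\|B\|_1.\tag{17}$$
The same bound holds with the roles of the blocks exchanged.

*Bias.* Expand $\Lambda(\bar G_1,\bar G_2)-\Lambda(G_1,G_2)$ by changing one factor at a time. Each term has one factor $\bar g_l-g_l$, whose Fourier transform vanishes on $[-1/b,1/b]$. In the block containing that factor, replace every other factor by the corresponding $\kappa_{4mTb}*g_{l'}$. This changes the block by at most $Cb^{2\alpha}$ in $L^1$. By (17), it changes the term by at most $C\delta^{\alpha-1}b^{2\alpha}\le C\delta$.

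The modified term is zero. Indeed, each replacement factor has frequencies of size at most $1/(2mTb)$. The Fourier transform of the modified block $A$ therefore vanishes unless the sum of its frequencies has size at least $1/(2b)\ge4/\delta$. The operator $A\mapsto\int\kappa_\delta'(t)S_{\pm t}A\,dt$ multiplies this transform by a function that vanishes when the sum exceeds $2/\delta$ in size. It follows that $|\Lambda(\bar G_1,\bar G_2)-\partial_i\psi|\le C\delta$.

*Input error.* Apply Lemma 3 to $\Lambda(P_1,P_2)$, as in Step 4 above. Its kernel is bounded by $C/\delta$. Applying (17) with the block that does not contain the conditioned entry gives $\zeta\le C\delta^{2\alpha-2}$. The mean squared error about $\Lambda(\bar G_1,\bar G_2)$ is thus at most
$$C\big(\delta^{2\alpha-2}/n+\delta^{-2}/n^2\big)\le C\delta^2.$$

*Simulation error.* Since $\hat\psi$ is bounded, $D_u\to0$ as $|u|\to\infty$. Summing (4) over $u=2^jt$ gives
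$$\Lambda(P_1,P_2)=\int\kappa_\delta'(t)\sum_{j\ge0}2^{-j-1}\big\langle S_{2^jt}P_1-P_1,\ S_{-2^jt}P_2-P_2\big\rangle\,dt.$$
Expand the differences and sample as in Section 3.1, with $(t,j)$ included in the index $c$. By (8),
$$\operatorname{rms}(\|S_up_l-p_l\|_1)\le C\big(\min\{1,|u|^\alpha\}+(nb)^{-1/2}\big).$$
Independence of the blocks then gives
$$\operatorname{rms}(W)\le C\int|\kappa_\delta'(t)|\sum_{j\ge0}2^{-j}\Big(\min\{1,|2^jt|^{2\alpha}\}+\frac1{nb}\Big)dt\le C\Big(w+\frac1{nb\delta}\Big).$$
For the last step, note that $\sum_j2^{-j}\min\{1,|2^jt|^{2\alpha}\}$ is at most a constant times $|t|$, $|t|\log(2+1/|t|)$ or $|t|^{2\alpha}$ in the three cases.

It remains to bound
$$\frac1{nb\delta}\le8\delta^{2-2\alpha}+\delta^{7/2-2\alpha-1/\alpha}.$$
This is at most $Cw$, because $2\alpha+1/\alpha\le3$ on $[1/2,1]$ and $4\alpha+1/\alpha\le9/2$ on $[1/3,1/2]$. Hence $\operatorname{rms}(W)\le Cw$, and $\lceil w^2/\delta^2\rceil$ runs give simulation variance at most $C\delta^2$.

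**Lower bound.** We work in the setting (16). For an integer $q\ge2$ and $|\eta|\le1/2$, define the density
$$g^\eta(y)=\frac{(1-\cos y)(1+\eta\sin qy)}{2\pi},\qquad 0\le y\le2\pi.$$
Direct calculation gives
$$\int e^{\mathrm iqy}g^\eta(y)\,dy=\frac{\mathrm i\eta}2,\qquad \|S_tg^\eta-g^\eta\|_1\le|t|+|\eta|\min\{2,q|t|\}.$$
The latter norm is also at most $2$. So the density condition holds with $V=2$ whenever $|\eta|\le q^{-\alpha}/2$.

Give stream $l$ the density $g^{\eta_l}$. Let the simulator return $\pm1$ with mean $\eta_0\sin(q(y_1-y_2))$, where $y_1,y_2$ are its log-inputs and $|\eta_0|\le1/2$. It satisfies (1), and
$$\psi(s)=\gamma\sin(q(s_2-s_1)),\qquad\gamma=\eta_0\eta_1\eta_2/4.$$
Suppose $|\gamma|\le1/(32q^2)$. As a function of $x_2$, the objective then has $1\le f''\le3$ and $f'(1)=\gamma q$. Its minimizer is interior, at distance at least $|\gamma|q/3$ from $1$, on the side determined by the sign of $\gamma$. Any decision on the other side has sub-optimality at least $\gamma^2q^2/18$.

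Now reverse the sign of one $\eta_l$. Let $\mathrm{KL}$ be the Kullback–Leibler divergence between the two laws of everything that the procedure observes. The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov 2009, Lemma 2.6). One of the two problems therefore has expected sub-optimality at least
$$\gamma^2q^2e^{-\mathrm{KL}}/72.\tag{18}$$
By the chain rule and the chi-square bound, reversing $\eta_1$ gives $\mathrm{KL}\le8N\eta_1^2$. Reversing $\eta_0$ gives $\mathrm{KL}\le8M\eta_0^2$, however the inputs are chosen.

Each row below satisfies all the constraints and has bounded $\mathrm{KL}$. The third row is used for $\alpha<1/2$.

| $q$ | $\eta_0$ | $\eta_1$ | $\eta_2$ | Order of (18) |
|---|---|---|---|---|
| $1+\lceil N^{1/(4-2\alpha)}\rceil$ | $1/2$ | $\pm q^{\alpha-2}/2$ | $q^{-\alpha}/2$ | $N^{-1/(2-\alpha)}$ |
| $2$ | $\pm1/(2\sqrt M)$ | $1/4$ | $1/4$ | $M^{-1}$ |
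| $1+\lceil M^{1/(4-4\alpha)}\rceil$ | $\pm q^{2\alpha-2}/2$ | $q^{-\alpha}/2$ | $q^{-\alpha}/2$ | $M^{-1/(2-2\alpha)}$ |

Taking the largest of these bounds completes the proof. ∎

At $\alpha=1$, the densities in the first two rows satisfy $|\eta_l|q\le1/2$, and hence $2\|(\sqrt{g^{\eta_l}})'\|_2\le\sqrt{3/2}+\sqrt{1/2}<2$. The lower bound $N^{-1}+M^{-1}$ therefore applies under (B) as well, and Theorem 1 is optimal in both of its cases.

The next result shows that both the invariance and the access to the simulator's inputs are needed.

**Proposition 2** Consider the setting (16) with $\alpha=1$. There is a constant $c>0$ such that the following hold.

(i) If (1) is dropped, every procedure has worst-case expected sub-optimality at least $cN^{-1/2}$, even with unlimited simulation.

(ii) Suppose (1) holds, but a procedure sees only the data and the outputs of $M$ runs. Each run is made at rates of the procedure's choice and is driven by fresh, unobserved inputs from the true laws. Then the worst-case expected sub-optimality is at least $cM^{-1/2}$.

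*Proof.* (i) Let the simulator return $\pm1$ with mean $\frac12\cos(qy_2)$. Take $\eta_1=0$ and $\eta_2=\pm1/(8q^2)$. Then $\psi(s)=\gamma\sin(qs_2)$ with $\gamma=\pm1/(32q^2)$. The simulator is the same in both problems, and $\mathrm{KL}\le8N\eta_2^2$. Apply (18) with $q=1+\lceil N^{1/4}\rceil$.

(ii) In the construction for Theorem 2, take $\eta_0=\pm1/2$ and $\eta_1=\eta_2=1/(2q)$. The data have the same law in both problems. Each output has a mean of size at most $|\gamma|=1/(32q^2)$, so $\mathrm{KL}\le8M\gamma^2$. Apply (18) with $q=1+\lceil M^{1/4}\rceil$. ∎

## 5 CONCLUSIONS

For smooth, strongly convex rate-control problems with a time-scale-invariant simulator, neither a parametric input family nor a gradient oracle is needed. Under Assumptions 1 and 2, streaming data yield sub-optimality $O(1/N)$ with $O(N)$ simulated inputs, and both orders are optimal. For fixed horizons and rougher inputs, Theorem 2 gives the order of the trade-off between data and simulation.

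Several questions remain open. We have not determined the trade-off for $\alpha<1/3$, or whether the logarithm at $\alpha=1/2$ is necessary. The moment order $80$ and the cut-off $n^{1/76}$ were not optimized, so the random-horizon construction proves that the rate is attainable but would need tuning for practical use. We have not studied sharp constants or numerical performance.
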